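\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Boundary controllability beyond the Hardy threshold]{Boundary null controllability for degenerate parabolic equations beyond the Hardy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

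\begin{abstract}
We consider a parabolic equation on a smooth bounded domain of $\R^n$ whose diffusion degenerates at the boundary with exponent $0\le\al<2$. It has a singular drift, assumed absent if $\al=0$ and $n\ge2$, and a singular potential whose coefficient exceeds the Hardy constant. With a real weighted Robin condition on the singular boundary the equation is ill posed: generic square integrable data have no square integrable solution. We prove that every square integrable datum can nevertheless be driven to zero, in any time $T$, by an $L^2$ control in the Robin condition, with control and state bounded by $C\e^{C/T}$. This is possible if and only if the control acts on a subset of full measure of the singular boundary. We also prove uniform null controllability on truncated domains, and for the heat equation with bounded, nonnegative, nonincreasing potentials below $M/\mathrm{dist}^2$, for any $M$. The exponent $2$ cannot be increased. The main tool is a Carleman estimate whose weight exploits the oscillation of solutions at the boundary.
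\end{abstract}
\maketitle

\section{Introduction and main results}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. Let $S$ be a nonempty union of components of $\partial\Omega$, and let $R:=\partial\Omega\setminus S$, which may be empty. Fix $\rho\in C^\infty(\overline\Omega)$, positive off $S$ and equal to $\mathrm{dist}(\cdot,S)$ near $S$. For $T>0$ put $Q:=\Omega\times(0,T)$ and $\Sigma:=S\times(0,T)$. We study the equation
\begin{equation}\label{eq}
u_t+\A u=Wu\ \text{ in }Q,\qquad \A u:=-\dv(\rho^\al\nabla u)-\beta\rho^{\al-1}\nabla\rho\cdot\nabla u-\frac{\mu}{\rho^{2-\al}}u,
\end{equation}
where $W\in L^\infty(\Omega\times(0,\infty))$. All functions are real valued.

For $\Omega=(0,1)$, $\rho=x$ and $W=0$, Galo-Mendoza and L\'opez-Garc\'ia \cite{GL} proved null controllability from the singular endpoint when $\mu$ is below the Hardy constant $\mu_*:=(1-\al-\beta)^2/4$. Their control is the Lagrange form of the state against a power of $x$. We work on the other side of this threshold, in any dimension, and assume
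\begin{equation}\label{H}
0\le\al<2,\qquad \beta\in\R,\qquad \mu>\mu_*,\qquad\text{and}\quad\beta=0\ \text{ if }\al=0\text{ and }n\ge2 .
\end{equation}
The powers used in \cite{GL} now have complex exponents, so we replace them with their real combinations. For $\theta\in\R$ set
\[
\kappa:=\frac{2-\al}2,\qquad \gamma:=\frac{\sqrt{\mu-\mu_*}}{\kappa},\qquad r:=\frac{\rho^\kappa}{\kappa},\qquad y_\theta:=\kappa^{-1/2}\rho^{(1-\al-\beta)/2}\cos(\gamma\log r+\theta).
\]
With the Lagrange form $[u,v]:=\rho^{\al+\beta}(u\,\partial_\rho v-v\,\partial_\rho u)$ and a constant $a\in\R$, our first system is
\begin{equation}\label{P1}
\left\{\begin{aligned}
u_t+\A u&=Wu&&\text{in }Q,\\
[u,y_\theta]&=f&&\text{on }\Sigma,\\
\partial_{\mathbf n}u+au&=0&&\text{on }R\times(0,T),\\
u(\cdot,0)&=u_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}

The data belong to $L^2_\beta:=L^2(\Omega;\rho^\beta\mathrm{d}x)$, with inner product $\langle\cdot,\cdot\rangle_\beta$ and norm $\|\cdot\|_\beta$. Weak solutions are sought in $L^2(0,T;L^2_\beta)$, see Definition \ref{weak}. A pair $(u_0,f)$ has at most one weak solution, and in general it has none. The control must therefore make the solution exist, as well as bring it to rest. We call $f\in L^2(\Sigma)$ a null control for $u_0$ if \eqref{P1} has a weak solution with $u(T)=0$. As in \cite{Erv,BZ}, the cost takes the state into account:
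\begin{equation}\label{cost}
\K(T):=\sup_{\|u_0\|_\beta=1}\ \inf\big\{\|f\|_{L^2(\Sigma)}+\|u\|_{L^2(0,T;L^2_\beta)}:\ f\text{ is a null control for }u_0\big\}.
\end{equation}

\begin{theorem}\label{T1}
Assume \eqref{H}, and let $T>0$ and $\theta\in\R$.
\begin{enumerate}
\item \textbf{Existence of a control.} Every $u_0\in L^2_\beta$ has a null control $f\in L^2(\Sigma)$. The corresponding weak solution of \eqref{P1} is unique.
\item \textbf{Upper bound of the cost.} There is $C>0$, independent of $T$ and $\theta$, such that $\K(T)\le C\e^{C/T}$.
\item \textbf{Lower bound of the cost.} If $W=0$, there is $c>0$ such that $\K(T)\ge c\,\e^{c/T}$ for $T\le1$.
\item \textbf{The whole singular boundary is needed.} Let $\Gamma\subset S$ be measurable with $|S\setminus\Gamma|>0$. For every $u_0$ outside a meager subset of $L^2_\beta$, there are no $T'>0$ and $f\in L^2(S\times(0,T'))$ vanishing off $\Gamma$ for which \eqref{P1} has a weak solution on $(0,T')$. This remains true if a distributed control in $L^2(0,T';L^2_\beta)$ is also allowed.
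\end{enumerate}
\end{theorem}

For $n=1$ the measure on $S$ is the counting measure. The choice $\Gamma=\emptyset$ in (4) shows that the uncontrolled problem is ill posed.

We also consider two families of well-posed systems. Their costs are defined as in \eqref{cost}, with $\inf\emptyset=\infty$, and both keep the Robin condition on $R$. The first lives on $\Omega_\ep:=\{r>\ep\}$, where $\{r=\ep\}$ is identified with $S$ along the normals:
\begin{equation}\label{P2}
u_t+\A u=Wu\ \text{ in }\Omega_\ep\times(0,T),\qquad u=\rho^{(1-\al-\beta)/2}f\ \text{ on }\{r=\ep\},\qquad u(\cdot,0)=u_0 .
\end{equation}
Let $\K_\ep(T,\Gamma)$ be its cost when $f$ is required to vanish off $\Gamma\subset S$.

\begin{theorem}\label{T2}
Assume \eqref{H}.
\begin{enumerate}
\item \textbf{Upper bound of the cost.} There are $C,\ep_0>0$ such that $\K_\ep(T,S)\le C\e^{C/T}$ for all $T>0$ and $0<\ep<\ep_0$.
\item \textbf{Blow-up of the cost.} If $|S\setminus\Gamma|>0$, then $\K_\ep(T,\Gamma)\to\infty$ as $\ep\to0$, for every $T>0$.
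\end{enumerate}
\end{theorem}

In the second family $\al=\beta=0$, and the potential is given by a function $V\in C^1([0,\infty))$:
\begin{equation}\label{P3}
u_t-\Delta u-V(\rho)u=Wu\ \text{ in }Q,\qquad u=f\ \text{ on }\Sigma,\qquad u(\cdot,0)=u_0 .
\end{equation}
Its cost is denoted by $\widetilde\K(T,V)$.

\begin{theorem}\label{T3}
The following statements hold for \eqref{P3}.
\begin{enumerate}
\item \textbf{Upper bound of the cost.} For each $M>0$ there is $C>0$ such that $\widetilde\K(T,V)\le C\e^{C/T}$ for all $T>0$ and all nonincreasing $V\in C^1([0,\infty))$ with $0\le V(r)\le M/r^2$.
\item \textbf{Lower bound of the cost.} Let $W=0$, $T>0$, $\mu>0$, $p>2$ and $V_\ep(r)=\mu(r^2+\ep^2)^{-p/2}$. Then $\widetilde\K(T,V_\ep)\ge\exp(c\,\ep^{1-p/2})$ for some $c>0$ and all small $\ep$.
\end{enumerate}
\end{theorem}

Part (1) applies to $\mu/(\rho^2+\ep^2)$ for every $\mu>0$, uniformly in $\ep$. In this family of potentials, then, boundary control is limited by the exponent of the singularity and not by the size of its coefficient.

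Above the Hardy constant, positive solutions blow up instantaneously \cite{BG,CM}. The self-adjoint realizations are unbounded below and generate no semigroup, see \cite{DR} and \cite[Proposition A.1]{LL}. For a point singularity, Vancostenoble and Zuazua \cite{VZ} control the supercritical equation on a subspace of data with high angular frequency. Ervedoza \cite{Erv} proved that its regularizations cannot be uniformly stabilized by controls located away from the singularity. Biccari and Zuazua \cite[Section 5]{BZ} proved the analogous negative result for interior controls and the potential $\mu/\rho^2$, $\mu>1/4$. Theorem \ref{T3} shows that the answer changes when the control is placed on the singular boundary.

The earlier results known to us on control from the singular set all stay within the Hardy range. In one dimension they include \cite{Gue,Bic,GL}. For $n\ge2$ and $\al=\beta=0$, Enciso, Shao and Vergara \cite{ESV} proved null controllability from the whole boundary of a convex domain when $-3/4<\mu<0$. Shao and Vergara \cite{SV} proved approximate controllability from any open part of the boundary when $-3/4<\mu<1/4$. Degenerate equations on a square are treated in \cite{HMT}.

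The idea of choosing a Carleman weight whose boundary term is the weighted trace comes from \cite{ESV}. Our weight is different. It is built from a function $\psi$ with $\psi'''+4V\psi'+2V'\psi<0$, which vanishes linearly at $r=0$ and is eventually constant. Its construction uses $\gamma>0$. A second ingredient is needed because there is no energy estimate. We replace it with a weighted inequality, whose error lies in a parabolic boundary layer, and we bound that error by applying the Carleman estimate at every scale.

The paper is arranged as follows. Section \ref{S2} contains the functional setting and the uniqueness of weak solutions. In Section \ref{S3} we prove a uniform observability inequality and the upper bounds in Theorems \ref{T2} and \ref{T3}. In Section \ref{S4} we pass to the singular system and prove the negative results. The appendix collects three facts about the Bessel operator of imaginary order.

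\section{Functional setting and uniqueness}\label{S2}

Fix $\delta\in(0,1)$ so small that normal coordinates identify $\{r<2\delta\}$ with $(0,2\delta)\times S$, and that $\rho=\mathrm{dist}(\cdot,S)\le1$ there. Write $\mathrm dx=j^2\dd\rho\dd S$, where $j>0$ is smooth and $j=1$ on $S$. To a function $u$ we associate its \emph{collar form}
\[
U:=\rho^{\al/4+\beta/2}\,j\,u,\qquad\text{so that}\qquad u^2\rho^\beta\dd x=U^2\dd r\dd S .
\]
We write $\Phi$ for the collar form of $\phi$ or $\varphi$. This is the Liouville transformation in the normal variable. It turns $\A$ into
\begin{equation}\label{collar}
\ell+B(r)+q,\qquad \ell:=-\partial_r^2-\frac{\sigma}{r^2},\quad\sigma:=\gamma^2+\frac14,\qquad B(r):=-\rho^\al\dv_S(G\nabla_S\,\cdot\,).
\end{equation}
Here $G$ is the inverse metric of the level sets of $\rho$. It is smooth in $(\rho,x')$, $x'\in S$, and equals the identity at $\rho=0$. Moreover $q=\rho^\al q_0+(\al+\beta)\rho^{\al-1}\partial_\rho j/j$, with $q_0$ smooth in $(\rho,x')$. If $n=1$, then $B=q=0$.

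Let $\eta:=\min\{1/2,\al/(2-\al)\}$ if $\al>0$, and $\eta:=1/2$ if $\al=0$. Since $\mathrm d\rho/\mathrm dr=\rho^{\al/2}$ and $\al\ge0$, we have
\begin{equation}\label{Bq}
B(r)\ge0,\qquad B'(r)\ge-C_0B(r),\qquad \|q(r,\cdot)\|_{C^2(S)}\le Cr^{\eta-1}.
\end{equation}
The first two inequalities are between quadratic forms on $L^2(S)$. When $\al=0$, the last condition in \eqref{H} makes $q$ bounded. This is its only use.

The function $Y_\theta(r):=r^{1/2}\cos(\gamma\log r+\theta)=\rho^{\al/4+\beta/2}y_\theta$ satisfies $\ell Y_\theta=0$. Note that
\begin{equation}\label{zeros}
Y_\theta(\ep)=0\quad\text{and}\quad Y_\theta'(\ep)=\gamma\ep^{-1/2}\qquad\text{whenever}\quad\gamma\log\ep+\theta\in-\tfrac\pi2+2\pi\mathbb Z .
\end{equation}
Let $\D$ be the space of all $\phi\in C^\infty(\overline\Omega\setminus S)$ that satisfy the Robin condition on $R$ and are such that $\Phi=Y_\theta(r)e(x')$ near $S$, for some $e\in C^\infty(S)$. We put $\OO\phi:=e$. By \eqref{Bq}, $A_0:=\A|_\D$ is a symmetric operator in $L^2_\beta$. Throughout, $\chi\in C_c^\infty([0,\delta))$ is a function of $r$ equal to $1$ near $0$.

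\begin{proposition}\label{sa}
The closure $A$ of $A_0$ is self-adjoint.
\end{proposition}

\begin{proof}
We show that $A_0^*$ is symmetric, by a commutator argument of Friedrichs type. Let $u_1,u_2\in D(A_0^*)$. By elliptic regularity they are $H^2$ away from $S$ and satisfy the Robin condition, so $(1-\chi)u_i\in D(A)$. We may thus assume that they are supported in $\{r<\delta\}$. Set $F_i:=(\ell+B+q)U_i\in L^2$. In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(S)$.

Interior estimates for $\rho^{2-\al}\A$, on balls of radius comparable to $\rho$, give
\begin{equation}\label{whit}
\int_0^\delta\rho^2\|U_i\|_{H^1(S)}^2\dd r<\infty .
\end{equation}
For $0<h<\delta$ let $J_h:=(1-h^2\Delta_S)^{-1}$. We apply Lemma \ref{ode} in $H^{-2}(S)$, with the norm $\|J_h\cdot\|$. Multiplication by $q(r,\cdot)$ has norm at most $C/r$ in this space, uniformly in $h$, and $\|J_hBU_i\|\le Ch^{-2}\|U_i\|$. Hence, for $r\le h$,
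\begin{equation}\label{layer}
r^{-1}\|J_hU_i\|^2+r\|J_h\partial_rU_i\|^2\le Ch^{-2}\int_0^h\big(\|U_i\|^2+\|F_i\|^2\big)\dd r=o(h^{-2}).
\end{equation}

The derivative of $J_h(U_iY_\theta'-Y_\theta\partial_rU_i)$ is $Y_\theta J_h\ell U_i$, which is integrable. So this function converges in $L^2(S)$ as $r\to0$. Testing $u_i\in D(A_0^*)$ against the functions with collar form $\chi Y_\theta e$ shows that the limit is zero. Along the points \eqref{zeros} we get $\ep^{-1/2}J_hU_i(\ep)\to0$, while $\ep^{1/2}J_h\partial_rU_i(\ep)$ stays bounded. Integration by parts in $r$ therefore leaves no boundary term, and
\[
\int_0^\delta\!\big(\langle J_hF_1,J_hU_2\rangle-\langle J_hU_1,J_hF_2\rangle\big)\dd r
=\int_0^\delta\!\big(\langle[J_h,B+q]U_1,J_hU_2\rangle-\langle J_hU_1,[J_h,B+q]U_2\rangle\big)\dd r ,
\]
where the brackets denote commutators. It remains to show that the right side tends to $0$ with $h$. We use the identity $[J_h,X]=h^2J_h[\Delta_S,X]J_h$.

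For $X=q$ the integrand is at most $C(h/r)\|J_hU_1\|\|J_hU_2\|$. Its integral over $(0,h)$ tends to $0$ by \eqref{layer}. Its integral over $(h,\delta)$ tends to $0$ by dominated convergence.

For $X=B$, the operator $[\Delta_S,B]$ has order three and coefficients $O(\rho)$, because $G$ is the identity at $\rho=0$. The maps $h^2J_h:H^{-2}(S)\to L^2(S)$ are uniformly bounded and tend strongly to $0$. So $\|[J_h,B]U_i\|$ is at most $C\rho\|U_i\|_{H^1(S)}$ and tends to $0$ for a.e.\ $r$. We conclude by \eqref{whit} and dominated convergence.
\end{proof}

\subsection{Notion of weak solutions for the three systems}
Formally, the boundary condition in \eqref{P1} says that $UY_\theta'-Y_\theta U_r\to f$ as $r\to0$. Multiplying the equation by $\phi\in\D$ and integrating by parts leads to the next definition.

\begin{definition}\label{weak}
Let $u_0\in L^2_\beta$ and $f\in L^2(\Sigma)$. A weak solution of \eqref{P1} is a function $u\in L^2(0,T;L^2_\beta)$ such that, for every $\phi\in\D$, the function $\langle u(\cdot),\phi\rangle_\beta$ belongs to $H^1(0,T)$, equals $\langle u_0,\phi\rangle_\beta$ at $t=0$, and satisfies
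\begin{equation}\label{wf}
\frac{\mathrm d}{\mathrm dt}\langle u,\phi\rangle_\beta+\langle u,(\A-W)\phi\rangle_\beta=\int_Sf\,\OO\phi\dd S .
\end{equation}
We write $u(T)=0$ if all these functions vanish at $t=T$.
\end{definition}

\begin{proposition}\label{uniq}
For given $u_0$ and $f$, system \eqref{P1} has at most one weak solution.
\end{proposition}

\begin{proof}
This is the classical convexity argument for backward uniqueness. Let $u_0=0$ and $f=0$. Then \eqref{wf} extends to all $\phi\in D(A)$. Fix $T_1<T$ and a smooth function $\vartheta(t)$ equal to $1$ on $[0,T_1]$ and to $0$ near $T$. Let $\Pi$ be the spectral projection of $A$ on a bounded interval, let $\Psi:=\tau(T-t)^2/2$, and put $w:=\e^\Psi\vartheta\Pi u\in H_0^1(0,T;L^2_\beta)$. With norms in $L^2(0,T;L^2_\beta)$,
\[
\|\e^\Psi\Pi(\vartheta Wu+\vartheta'u)\|^2=\|w_t+(A-\Psi')w\|^2\ge2\int_0^T\langle w_t,(A-\Psi')w\rangle_\beta\dd t=\tau\|w\|^2 .
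\]
Let $\Pi$ tend to the identity. For large $\tau$ we get $\|\e^\Psi\vartheta u\|\le\|\e^\Psi\vartheta'u\|$. Since $\Psi$ is decreasing, letting $\tau\to\infty$ gives $u=0$ on $(0,T_1)$.
\end{proof}

Systems \eqref{P2} and \eqref{P3} will be treated together, with the following conventions.
\begin{itemize}
\item \emph{Case I}, system \eqref{P2}: $0<\ep<\delta/16$, $V(r):=\sigma/r^2$, $\ep_*:=\ep$, and $g:=\kappa^{1/2}jf$.
\item \emph{Case II}, system \eqref{P3}, with $V$ as in Theorem \ref{T3}(1): $\ep:=0$, $\Omega_0:=\Omega$, $\A:=-\Delta-V(\rho)$, $\ep_*:=1$, and $g:=f$.
\end{itemize}
In both cases the collar form of $\A$ is $-\partial_r^2-V+B+q$, and the boundary condition reads $U|_{r=\ep}=\ep_*^{1/2}g$.

Let $\X_\ep$ be the space of all $\varphi\in H^1(0,T;L^2(\Omega_\ep))\cap L^2(0,T;H^2(\Omega_\ep))$ that vanish on $\{r=\ep\}$ and satisfy the Robin condition on $R$. The solution by transposition is the unique $u\in L^2(\Omega_\ep\times(0,T))$ such that
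\begin{equation}\label{transp}
\int_0^T\langle u,-\varphi_t+(\A-W)\varphi\rangle_\beta\dd t=\langle u_0,\varphi(0)\rangle_\beta+\ep_*^{1/2}\int_\Sigma g\,\Phi_r|_{r=\ep}\dd S\dd t
\end{equation}
for all $\varphi\in\X_\ep$ with $\varphi(T)=0$. It satisfies $u(T)=0$ exactly when \eqref{transp} holds for all $\varphi\in\X_\ep$.

\section{Control of the regular systems}\label{S3}

In this section constants do not depend on $\ep$ or $T$. They depend on $W$ only through $\|W\|_\infty$, and in Case II on $V$ only through $M$. Put $b:=1$ in Case I and $b:=\min\{1,(2\e M)^{-1}\}$ in Case II. We decrease $\delta$ so that $C_0\delta\le b$.

\subsection{A Carleman estimate}
We state the estimate at unit scale. Let $0<L\le1$, and consider
\[
P:=\partial_t-\partial_r^2-V(r)+B(r)\qquad\text{on }(\ep,1)\times S\times(-L,L).
\]
In this subsection $\ep$ is any number in $(0,1)$ in Case I. The family $B(r)$ is any smooth family of symmetric divergence form operators on $S$ with $B\ge0$ and $B'\ge-bB$.

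Let $\psi$ be the function of Lemma \ref{weight}. Set $\psi_\tau(r):=\psi(\tau^2r)$ in Case I and $\psi_\tau:=1$ in Case II. Define
\[
\zeta(r):=\e^{-r}\psi_\tau(r),\qquad m(t):=\frac{2t^2}{L^2},\qquad\Psi(r,t):=-\tau\int_0^r\zeta-\tau m(t)\le0 .
\]

\begin{proposition}\label{carl}
Let $\tilde q(r,x',t)$ be measurable, with $|\tilde q|\le C_1r^{\eta-1}$ in Case I and $|\tilde q|\le C_1$ in Case II. There are $C$ and $\tau_0$, depending only on $\gamma,\eta,M,C_1$, such that for $\tau\ge\tau_0/L$,
\[
\tau^3\|\e^\Psi Z\|^2\le C\|\e^\Psi(P+\tilde q)Z\|^2+C\tau^3\ep_*\int_{-L}^L\|Z_r|_{r=\ep}\|_{L^2(S)}^2\dd t
\]
for every $Z\in H^1_tL^2\cap L^2_tH^2$ that vanishes at $r=\ep$, near $r=1$, and near $t=\pm L$.
\end{proposition}

\begin{proof}
By density we may take $Z$ smooth. Put $w:=\e^\Psi Z$. Then $\e^\Psi PZ=P_sw+P_aw$, where
\[
P_s=-\partial_r^2-V+B-\tau^2\zeta^2+\tau m',\qquad P_a=\partial_t-\tau(2\zeta\partial_r+\zeta').
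\]
Below, $\int$ denotes the integral over $(\ep,1)\times S\times(-L,L)$. Integration by parts gives
\[
2\int P_sw\,P_aw=\int\Big(-4\tau\zeta'w_r^2+2\tau\zeta\,wB'w+\big(\tau\zeta'''-2\tau\zeta V'-4\tau^3\zeta^2\zeta'-\tau m''\big)w^2\Big)-\mathcal B,
\]
where $\mathcal B:=2\tau\zeta(\ep)\int_{-L}^L\|w_r|_{r=\ep}\|^2_{L^2(S)}\dd t$.

In Case I, $\zeta'$ is large and positive near $r=0$. To compensate, we use the multiplier
\[
k:=4\e^{-r}\psi_\tau'+2b\zeta ,
\]
for which
\[
\int P_sw\,kw=\int\Big(kw_r^2+k\,wBw-\big(\tfrac12k''+kV+\tau^2k\zeta^2-\tau km'\big)w^2\Big).
\]
We have $\|P_sw\|^2\ge\tau\int P_sw\,kw-\frac14\tau^2\|kw\|^2$. Also $k-4\zeta'=(4+2b)\zeta$, and $kB+2\zeta B'\ge0$ because $\psi_\tau'\ge0$. Adding the two identities, we obtain
\begin{equation}\label{main}
\|\e^\Psi PZ\|^2+\mathcal B\ge\int\big(4\tau\zeta w_r^2+(\tau E_1+E_2)w^2\big),
\end{equation}
where
\begin{align*}
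E_1&:=\zeta'''-2\zeta V'-\tfrac12k''-kV\\
&\phantom{:}=\e^{-r}\Big(-(\psi_\tau'''+4V\psi_\tau'+2V'\psi_\tau)-2bV\psi_\tau+(1-b)\psi_\tau''+(1+2b)\psi_\tau'-(1+b)\psi_\tau\Big),\\
E_2&:=\tau^3\zeta^2\big((4-2b)\zeta-8\e^{-r}\psi_\tau'\big)-\tau m''+\tau^2km'-\tfrac14\tau^2k^2 .
\end{align*}
Note that $|m'|\le4\tau/\tau_0$ and $m''\le4\tau^2/\tau_0^2$. So, for large $\tau_0$, in the region where $\psi_\tau\equiv1$ we have
\begin{equation}\label{outer}
\e^rE_1\ge-2V'-2bV-2,\qquad E_2\ge\e^{-3}\tau^3 .
\end{equation}

\emph{Case II.} Here \eqref{outer} holds everywhere, and $V'\le0$. By Hardy's inequality,
\[
2b\int Vw^2\le8bM\int w_r^2\le4\int\zeta w_r^2 .
\]
Hence the right side of \eqref{main} is at least $c\tau^3\|w\|^2$, which absorbs $\|\tilde qw\|^2$. Since $\zeta(0)=1$ and $\Psi\le0$, the estimate follows.

\emph{Case I.} Put $\xi:=\tau^2r$ and $\varpi(r):=\tau^6\min\{\xi^{\eta-2},\xi^{-3}\}$. Then $\varpi\ge r^{\eta-2}$ on $(0,1)$.

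For $\xi\ge1$ we have $\varpi=r^{-3}$, and \eqref{outer} gives $\e^rE_1\ge2\sigma\varpi-2$.

For $\xi\le1$ we have $\varpi\ge\tau^6/\xi$, and Lemma \ref{weight} gives
\[
-(\psi_\tau'''+4V\psi_\tau'+2V'\psi_\tau)\ge c\varpi,\qquad V\psi_\tau+|\psi_\tau''|+\psi_\tau'+\psi_\tau\le C\tau^4/\xi\le C\tau^{-2}\varpi .
\]
In this region $\psi_\tau'$ and $k$ are $O(\tau^2)$, so $|E_2|\le C\tau^6\le C\varpi$.

In both regions, then, $\tau E_1+E_2\ge c(\tau^3+\tau\varpi)$ when $\tau_0$ is large. Since $\tilde q^2\le C_1^2\varpi$, the term $\|\tilde qw\|^2$ is absorbed. Finally $\zeta(\ep)\le C\tau^2\ep$, which gives the stated boundary term.
\end{proof}

\subsection{Upper estimate of the cost of the null controllability}
For $\varphi\in\X_\ep$ and an interval $I\subset(0,T)$, set
\[
F:=\varphi_t+(\A-W)\varphi,\qquad\E(I)^2:=\int_I\big(\ep_*\|\Phi_r|_{r=\ep}\|_{L^2(S)}^2+\|F\|_\beta^2\big)\dd t,\qquad\E:=\E((0,T)).
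\]
We write $\|\varphi\|_{t_0,L,\lambda}$ for the $L^2(\rho^\beta\mathrm dx\,\mathrm dt)$ norm on $\{\ep<r<\lambda,\ |t-t_0|<L\}$. The norm on $\Omega_\ep\times(t_0-L,t_0+L)$ is denoted by $\|\varphi\|_{t_0,L}$.

\begin{lemma}\label{local}
There is $\tau_0$ with the following property. If $0<\lambda\le\delta$, $0<L\le\lambda^2$, $I:=(t_0-L,t_0+L)\subset(0,T)$ and $\tau\ge\tau_0\lambda^2/L$, then
\[
\|\varphi\|_{t_0,L/5,\lambda/4}\le\e^{\tau}\lambda\,\E(I)+\e^{-\tau/12}\|\varphi\|_{t_0,L,\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $\ep<\lambda/4$. Use the variables $r/\lambda$ and $(t-t_0)/\lambda^2$. The hypotheses on $V$ are unchanged. By \eqref{Bq}, the new tangential operator and $\tilde q:=\lambda^2(q-W)$ satisfy the hypotheses of Proposition \ref{carl}, uniformly in $\lambda$. Relative to $\|\Phi\|^2$, the boundary term gains a factor $\lambda^2$ in Case I and $\lambda^3$ in Case II, and the source gains $\lambda^4$. So it suffices to prove the inequality at unit scale, with $t_0=0$.

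Apply Proposition \ref{carl} to $Z=\chi_1(r)\vartheta(t)\Phi$. Here $\chi_1=1$ for $r\le1/2$ and $\chi_1=0$ for $r\ge3/4$, while $\vartheta=1$ for $|t|\le L/2$ and $\vartheta=0$ for $|t|\ge3L/4$. The potentials are uniformly bounded for $r\ge1/4$, and $B\ge0$. Caccioppoli's inequality therefore bounds the terms containing derivatives of the cutoffs by $CL^{-1}\|\Phi\|+C\|F\|$.

Let $c_*:=\int_0^{1/2}\zeta\le1/2$. On the support of those terms, $\Psi\le-\tau c_*$. For $r\le1/4$ and $|t|\le L/5$,
\[
\Psi\ge-\tau c_*+\tau\big(\e^{-1/4}-\e^{-1/2}-\tfrac2{25}\big)\ge-\tau c_*+\tfrac{\tau}{12}.
\]
Since $L^{-1}\le\tau/\tau_0$, the lemma follows when $\tau_0$ is large.
\end{proof}

Away from $S$ we use the following classical result. Consider a uniformly parabolic equation on a smooth bounded connected domain, with smooth time-independent principal part and drift, a bounded potential, and a Robin condition. For any nonempty open subset $O$ and $0<t\le1$, its solutions satisfy
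\begin{equation}\label{FI}
\|z(t)\|_{L^2}\le\e^{C/t}\|z\|_{L^2(O\times(0,t))},
\end{equation}
where $C$ depends on the potential only through its supremum norm. See \cite[Chapter I]{FI}, and \cite{FGGP} for the tracking of the dependence on $t$.

\begin{proposition}\label{obs}
There are $C,T_0>0$ such that $\|\varphi(T)\|_\beta\le\e^{C/T}\E$ for all $T\le T_0$ and $\varphi\in\X_\ep$.
\end{proposition}

\begin{proof}
\emph{Step 1: intermediate times.} Assume $T\le\delta^2$. Let $z:=\chi_2(r)\varphi$, where $\chi_2=0$ for $r\le\delta/8$ and $\chi_2=1$ for $r\ge\delta/4$. Then $z$ solves a uniformly parabolic equation on $\{r>\delta/16\}$, satisfies the Robin condition on the whole boundary, and vanishes on $O:=\{\delta/16<r<\delta/8\}$. On the time interval $|t-t_0|<L/5$, its source has $L^2((H^1)')$ norm at most $C(\|\varphi\|_{t_0,L/5,\delta/4}+\E)$.

Subtract from $z$ the solution with the same source and zero datum at $t_0-L/5$, and apply \eqref{FI} to the difference. This gives
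\[
\|\varphi\|_{t_0,L/10}\le\e^{C/L}\big(\|\varphi\|_{t_0,L/5,\delta/4}+\E\big).
\]
By Lemma \ref{local} with $\lambda=\delta$, there is $\tau_1$ such that
\begin{equation}\label{hold}
\|\varphi\|_{t_0,L/10}\le\e^{2\tau}\E+\e^{-\tau/24}\|\varphi\|_{t_0,L}\qquad\text{for }\tau\ge\tau_1/L .
\end{equation}

We remove the last term by a variant of the telescoping argument of \cite{Mil}. Let $d(t):=\min\{t,T-t\}$ and $\Lambda\ge200\tau_1$, and put
\[
X:=\sup_{0<t<T}\e^{-2\Lambda/d(t)}\|\varphi\|_{t,\,d(t)/2000}<\infty .
\]
Use \eqref{hold} with $L=d(t_0)/200$ and $\tau=\Lambda/d(t_0)$. The interval $(t_0-L,t_0+L)$ is covered by $20$ intervals of radius $d(t)/2000$ whose centers $t$ lie in it. For these centers, $1/d(t)\le1.01/d(t_0)$. Hence
\[
\e^{-2\tau}\|\varphi\|_{t_0,\,d(t_0)/2000}\le\E+20\,\e^{-\tau/24+\tau/50}X\le\E+\tfrac12X
\]
if $\Lambda$ is a large constant. So $X\le2\E$, and
\begin{equation}\label{middle}
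\int_{T/4}^{3T/4}\|\varphi\|_\beta^2\dd t\le\e^{C/T}\E^2 .
\end{equation}

\emph{Step 2: the final time.} Put $s:=T-t$ and $\xi:=s/r^2$, where $r=\rho^\kappa/\kappa$ on all of $\Omega_\ep$. Let $\omega\in C_c^\infty([0,2))$, and multiply the equation by $\omega(\xi)^2\varphi\rho^\beta$. We use the identities
\[
\nabla\varphi\cdot\nabla(\omega^2\varphi)=|\nabla(\omega\varphi)|^2-|\nabla\omega|^2\varphi^2,\qquad\rho^\al|\nabla r|^2=|\nabla\rho|^2 .
\]
The total potential is at most $C/r^2$, the function $r$ is bounded, and the term on $R$ is absorbed by the trace inequality. We obtain
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\omega\varphi\|_\beta^2\le\int_{\Omega_\ep}\big(-\omega\omega'+C_2\xi^2\omega'^2+C_2\omega^2\big)\frac{\varphi^2}{r^2}\rho^\beta\dd x+\|\omega F\|_\beta^2 ,
\]
with $C_2\ge1$ independent of $\omega$.

Choose $\omega(\xi)=\e^{(C_2+2)\xi}$ on $[0,1]$, and let $K^2:=(C_2+2)\sqrt{C_2}$. The bracket is at most $-1$ for $\xi\le K^{-2}$. It is bounded for all $\xi$, and it vanishes for $\xi\ge2$. Therefore
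\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\omega\varphi\|_\beta^2+\int_{\Omega_\ep}\frac{\varphi^2}{s+r^2}\rho^\beta\dd x\le\frac Cs\int_{\{\ep<r<K\sqrt s\}}\varphi^2\rho^\beta\dd x+C\|F\|_\beta^2 .
\]
Set
\[
N:=\int_{T/4}^T\int_{\Omega_\ep}\frac{\varphi^2}{s+r^2}\rho^\beta\dd x\dd t,\qquad N_0:=\int_{T/2}^T\frac1s\int_{\{\ep<r<K\sqrt s\}}\varphi^2\rho^\beta\dd x\dd t .
\]
Both are finite, because $\ep>0$ in Case I and by Hardy's inequality in Case II. Multiply the last inequality by a cutoff that vanishes for $t\le T/2$ and equals $1$ for $t\ge3T/4$, and integrate. Since $\omega(0)=1$, \eqref{middle} gives
\begin{equation}\label{final}
\|\varphi(T)\|_\beta^2+N\le\e^{C/T}\E^2+CN_0 .
\end{equation}

Let $T_0:=(\delta/8K)^2$ and $s_l:=(9/10)^l\,T/2$ for $l\ge0$. Apply Lemma \ref{local} with
\[
t_0=T-s_l,\qquad L=s_l/2,\qquad\lambda=8K\sqrt{s_l}\le\delta,
\]
and with a single value $\tau\ge128K^2\tau_0$. The small boxes cover the region of integration of $N_0$, and $s$ is comparable to $s_l$ on the $l$-th one. The time intervals of the large boxes lie in $(T/4,T)$ and have bounded overlap. On the $l$-th large box, $s+r^2\le Cs_l$. Square the inequalities, divide by $s_l$ and add. Since $\lambda^2/s_l=64K^2$,
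\[
N_0\le C\e^{2\tau}\E^2+C\e^{-\tau/6}N .
\]
For a large constant $\tau$, the last term is absorbed in \eqref{final}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(1) and Theorem \ref{T3}(1)]
Let $T\le T_0$. After reversing time, Proposition \ref{obs} shows that the linear functional
\[
\big(-\varphi_t+(\A-W)\varphi,\ -\ep_*^{1/2}\Phi_r|_{r=\ep}\big)\longmapsto\langle u_0,\varphi(0)\rangle_\beta,\qquad\varphi\in\X_\ep,
\]
is well defined on a subspace of $L^2(0,T;L^2_\beta(\Omega_\ep))\times L^2(\Sigma)$, with norm at most $\e^{C/T}\|u_0\|_\beta$. The Riesz theorem gives a pair $(u,g)$ with the same bound that satisfies \eqref{transp} for all $\varphi\in\X_\ep$. The corresponding $f$ is a null control. If $T>T_0$, we control on $(0,T_0)$ and extend $u$ and $f$ by zero.
\end{proof}

\section{Control at the singular boundary}\label{S4}

\subsection{Upper estimate of the cost of the null controllability}
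A Dirichlet condition at a zero of $Y_\theta$ approximates the weighted Robin condition.

\begin{lemma}\label{limit}
Let $\ep_l\to0$ and $\theta_l\to\theta$, with $\gamma\log\ep_l+\theta_l\in-\pi/2+2\pi\mathbb Z$. Suppose that $\K_{\ep_l}(T,\Gamma)\le K_0$ for all $l$. Then every $u_0\in L^2_\beta$ has a null control for \eqref{P1} that vanishes off $\Gamma$, and
\[
\|f\|_{L^2(\Sigma)}+\|u\|_{L^2(0,T;L^2_\beta)}\le CK_0\|u_0\|_\beta ,
\]
with $C$ independent of $T$ and $\theta$.
\end{lemma}

\begin{proof}
Choose pairs $(u_l,g_l)$ that satisfy \eqref{transp} for all $\varphi\in\X_{\ep_l}$, with $g_l=0$ off $\Gamma$ and with norms at most $CK_0\|u_0\|_\beta$. Extend $u_l$ by zero. Along a subsequence, $(u_l,g_l)\rightharpoonup(u,g)$.

Given $\phi\in\D$ with $\OO\phi=e$, define $\phi_l$ by adding $\chi(Y_{\theta_l}-Y_\theta)e$ to its collar form. Then $\phi_l\to\phi$ and $\A\phi_l\to\A\phi$ in $L^2_\beta$. For large $l$, \eqref{zeros} gives $\Phi_l=0$ and $\ep_l^{1/2}\partial_r\Phi_l=\gamma e$ at $r=\ep_l$. So for any $\vartheta\in C^1([0,T])$ we may take $\varphi=\vartheta\phi_l$ in \eqref{transp}. In the limit,
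\[
\int_0^T\langle u,-\vartheta'\phi+\vartheta(\A-W)\phi\rangle_\beta\dd t=\vartheta(0)\langle u_0,\phi\rangle_\beta+\gamma\int_\Sigma\vartheta\,g\,\OO\phi\dd S\dd t .
\]
Thus $u$ is a weak solution of \eqref{P1} with $f=\gamma g$, and $u(T)=0$.
\end{proof}

Take $\theta_l=\theta$ and $\Gamma=S$. Parts (1) and (2) of Theorem \ref{T1} now follow from Theorem \ref{T2}(1), Lemma \ref{limit} and Proposition \ref{uniq}.

\subsection{Lower estimate of the cost of the null controllability}
We prove Theorem \ref{T1}(3) and Theorem \ref{T3}(2). Let $W=0$, and take a ball $O\Subset\Omega$ with center $x_0$ and radius $\varrho\le1$. Let $H$ be the Dirichlet realization in $O$ of the spatial operator, and let $\overline V$ be the supremum of its potential on $O$. Choose a bump $\phi$ at scale $\varrho$, supported in $\{|x-x_0|<\varrho/4\}$, with $\|\phi\|_\beta=1$. Choose also a cutoff $\chi_3\in C_c^\infty(O)$ at the same scale, equal to $1$ for $|x-x_0|\le\varrho/2$.

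Put $\varphi(t):=\e^{-tH}\phi$, and let $t_1\le\min\{1,T\}$. We use the Davies--Gaffney argument, that is, the energy estimate with the weight $\exp(c\varrho(|x-x_0|-\varrho/4)_+/t_1)$ for a small $c$. It gives
\[
\|[H,\chi_3]\varphi\|_{L^2(0,t_1;L^2_\beta)}\le C\varrho^{-2}\exp\big(C\overline Vt_1-c\varrho^2/t_1\big).
\]
Let $u$ be any solution with $u_0=\phi$, and test the equation with $\chi_3\varphi(t_1-t)$. Jensen's inequality gives $\langle\phi,\varphi(t_1)\rangle_\beta\ge\e^{-t_1\langle H\phi,\phi\rangle_\beta}$. Hence
\begin{equation}\label{low}
\e^{-t_1\langle H\phi,\phi\rangle_\beta}\le|\langle u(t_1),\phi\rangle_\beta|+C\varrho^{-2}\exp\big(C\overline Vt_1-c\varrho^2/t_1\big)\|u\|_{L^2(0,T;L^2_\beta)} .
\end{equation}

For Theorem \ref{T1}(3), fix the ball and take $t_1=T$. If $u(T)=0$, then \eqref{low} gives $\|u\|_{L^2(0,T;L^2_\beta)}\ge c\,\e^{c/T}$.

For Theorem \ref{T3}(2), take $\rho(x_0)=2\ep$ and $\varrho=\ep$. The principal part is the Laplacian, so the constants in \eqref{low} do not depend on $\ep$. We have $\overline V\le C\ep^{-p}$ and, since $p>2$, $\langle H\phi,\phi\rangle\le-c\ep^{-p}$ for small $\ep$. Let $t_*:=c_1\ep^{1+p/2}$, with $c_1$ so small that the last exponent in \eqref{low} is negative for $t_1\le2t_*$. Averaging over $t_1\in(t_*,2t_*)$ gives
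\[
\exp(c\,\ep^{1-p/2})\le C\big(t_*^{-1/2}+\ep^{-2}\big)\|u\|_{L^2(Q)} .
\]
The claim follows after decreasing $c$.

\subsection{Controls on a part of the singular boundary}

\begin{proof}[Proof of Theorem \ref{T1}(4)]
Solutions can be restricted to shorter intervals, so it suffices to treat each $T'=1/l$, $l\in\mathbb N$. Consider the quadruples $(u_0,u,f,v)$ such that $f$ vanishes off $\Gamma$ and $u$ is a weak solution on $(0,T')$ with the additional source $v\in L^2(0,T';L^2_\beta)$. They form a closed subspace of a product of $L^2$ spaces.

Suppose that its image under $(u_0,u,f,v)\mapsto u_0$ is not meager. By the open mapping theorem, every $u_0$ then belongs to a quadruple with
\begin{equation}\label{omt}
\|u\|+\|f\|+\|v\|\le C_*\|u_0\|_\beta .
\end{equation}

Let $\mathsf K$ and $\theta_\gamma$ be as in Lemma \ref{mac}. Fix $e\in C^\infty(S)$, and let $k\to\infty$ along the sequence defined by $\gamma\log k+\theta_\gamma-\theta\in2\pi\mathbb Z$. Define $\phi_k$ by
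\[
\Phi_k:=\chi(r)\,k^{1/2}\mathsf K(kr)\,e(x').
\]
For fixed $k$ we have $\Phi_k=kY_\theta e+O(r^{5/2})$. Cutting off the remainder for $r<h$ changes $\phi_k$ and $\A\phi_k$ by $O(h)$ in $L^2_\beta$. So \eqref{wf} holds for $\phi_k$, with $\OO\phi_k=ke$. Since $\ell\mathsf K=-\mathsf K$, \eqref{collar} and \eqref{Bq} give
\[
\|\phi_k\|_\beta\to\|\mathsf K\|_{L^2(0,\infty)}\|e\|_{L^2(S)},\qquad\|(\A+k^2)\phi_k\|_\beta\le C_ek^{1-\eta}.
\]

Take a quadruple satisfying \eqref{omt} with $u_0=\phi_k$, and put $z(t):=\langle u(t),\phi_k\rangle_\beta$. Then $\|z\|_{L^2(0,T')}\le C_e$, and
\[
\|z'-k^2z\|_{L^2(0,T')}\le C_*\|\phi_k\|_\beta\big(C_ek^{1-\eta}+k\|e\|_{L^2(\Gamma)}\big).
\]
Integrate $z'-k^2z$ against $\vartheta(t)\e^{-k^2t}$, where $0\le\vartheta\le1$, $\vartheta=1$ on $[0,T'/2]$ and $\vartheta(T')=0$. This gives
\[
\|\phi_k\|_\beta^2=z(0)\le k^{-1}\|z'-k^2z\|_{L^2(0,T')}+C_e\e^{-k^2T'/2}.
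\]
Letting $k\to\infty$, we find $\|\mathsf K\|_{L^2}\|e\|_{L^2(S)}\le C_*\|e\|_{L^2(\Gamma)}$ for all smooth $e$, hence for all $e\in L^2(S)$. This fails for the indicator function of $S\setminus\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(2)]
Suppose that $\K_{\ep_l}(T,\Gamma)$ is bounded for some sequence $\ep_l\to0$. Choose $\theta_l\in[0,2\pi)$ as in Lemma \ref{limit}, and pass to a subsequence with $\theta_l\to\theta$. For this $\theta$, every $u_0$ has a null control vanishing off $\Gamma$. This contradicts Theorem \ref{T1}(4).
\end{proof}

\appendix
\section{The Bessel operator of imaginary order}

Recall that $\ell=-\partial_r^2-\sigma r^{-2}$, with $\sigma=\gamma^2+1/4$ and $\gamma>0$.

\begin{lem}\label{ode}
Let $\mathcal H$ be a Hilbert space, and let $q(r)$ be a continuous family of operators on it with $\|q(r)\|\le C_q/r$. Let $0<h\le1$, and suppose that $Z$ and $F:=(\ell+q)Z$ belong to $L^2(0,h;\mathcal H)$. Then, for $0<r\le h$,
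\[
r^{-1}\|Z(r)\|^2+r\|Z'(r)\|^2\le C\int_0^h\big(h^{-2}\|Z\|^2+h^2\|F\|^2\big)\dd r,
\]
where $C$ depends only on $\gamma$ and $C_q$.
\end{lem}

\begin{proof}
By scaling we may take $h=1$. Write $Z=r^{1/2}z(s)$ with $s=\log r$. Then $z''+\gamma^2z=r^2qz-r^{3/2}F$. The quantity $E:=(\|z'\|^2+\gamma^2\|z\|^2)^{1/2}$ satisfies
\[
|E'|\le C_q\gamma^{-1}\e^sE+\e^{3s/2}\|F\| .
\]
The integral of the last term over $s<0$ is at most $\|F\|_{L^2}$. Sobolev's inequality on $(1/2,1)$ gives $E(0)\le C(\|Z\|_{L^2}+\|F\|_{L^2})$. Gronwall's lemma completes the proof.
\end{proof}

\begin{lem}\label{mac}
There are $\theta_\gamma\in\R$ and a real solution $\mathsf K$ of $\ell\mathsf K=-\mathsf K$ with the following properties. It decays exponentially at infinity, together with its derivatives, and
\[
\mathsf K(r)=r^{1/2}\cos(\gamma\log r+\theta_\gamma)+O(r^{5/2})\qquad\text{as }r\to0 .
\]
This expansion may be differentiated.
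\end{lem}

\begin{proof}
Take a suitable constant multiple of $r^{1/2}K_{i\gamma}(r)$, where $K_\nu$ is the Macdonald function. The expansion follows from $K_\nu=\pi(I_{-\nu}-I_\nu)/(2\sin\pi\nu)$ and the series for $I_{\pm\nu}$. See \cite[Sections 3.7 and 7.23]{Wat}.
\end{proof}

\begin{lem}\label{weight}
Let $0<\eta\le1/2$. There is a smooth nondecreasing function $\psi:(0,\infty)\to(0,1]$, equal to $1$ on $[1,\infty)$, such that $\psi(\xi)/\xi$, $\psi'(\xi)$ and $\xi\psi''(\xi)$ are bounded and
\[
\psi'''+\frac{4\sigma}{\xi^2}\psi'-\frac{4\sigma}{\xi^3}\psi\le-c\min\{\xi^{\eta-2},\xi^{-3}\}\qquad\text{for some }c>0 .
\]
\end{lem}

\begin{proof}
Since $\gamma>0$, there is a smooth function $H$ on $\R$ with $0\le H''\le\gamma^2$, $H(s)=s$ for $s\ge0$, and $H'=-\eta$ near $-\infty$. Put
\[
g:=\e^{-H},\qquad\psi(\xi):=\xi\int_{\log\xi}^\infty g(s)\dd s .
\]
Then $g$ is integrable, $\psi=1$ on $[1,\infty)$, and $g(\log\xi)$ is comparable to $\min\{\xi^\eta,\xi^{-1}\}$. With $g$ and its derivatives evaluated at $\log\xi$,
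\[
\psi'=\int_{\log\xi}^\infty g-g,\qquad\xi\psi''=-g-g',\qquad\xi^2\psi'''=g-g'' .
\]
Since $H'\le1$, we have $\int_s^\infty g\ge g(s)$, so $\psi'\ge0$. The three bounds follow because $H'$ is bounded. Finally, $g''=(H'^2-H'')g\ge-\gamma^2g$, and therefore
\[
\psi'''+\frac{4\sigma}{\xi^3}(\xi\psi'-\psi)=-\frac{g''+4\gamma^2g}{\xi^2}\le-\frac{3\gamma^2g}{\xi^2}.\qedhere
\]
\end{proof}

\end{document}
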